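# Constant damping in the extragradient method: a sharp transition from linear convergence to chaos for steps up to 1/(2L)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a solvable variational inequality with a monotone $L$-Lipschitz operator on a Hilbert space. We study the iteration that takes an extragradient step of size $\delta$ and multiplies the result by a constant $1-\beta$. Put $\alpha=\delta L$ and
$$\beta_*(\alpha)=\frac{\alpha(\alpha+\sqrt{1+\alpha^2})}{2+\alpha(\alpha+\sqrt{1+\alpha^2})}.$$
If $\alpha\le 1/2$ and $\beta_*<\beta<1$, the iteration always converges linearly, although it need not be a contraction. If $\alpha<1$ and $0<\beta<\beta_*$, it is universal: every self-map of a finite-dimensional compact convex set that is sufficiently Lipschitz-close to the identity is the exact eventual dynamics of some smooth, strongly monotone problem. In particular, the iteration can be chaotic. We also construct one affine monotone problem on a polyhedron that is chaotic for every sufficiently small constant $\beta>0$. When the damping is small and vanishes slowly, this chaos persists in the normalized error.

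**MSC:** 47H05; 47J20; 65K15; 37B40

**Keywords:** Extragradient method; Mann-type iteration; Monotone variational inequality; Sharp threshold; Topological entropy

## 1 Introduction

Let $\mathcal M$ be a nonempty closed convex subset of a real Hilbert space $\mathcal Y$, and let $\mathcal A:\mathcal Y\to\mathcal Y$ be monotone and $L$-Lipschitz. The variational inequality problem asks for $s^*\in\mathcal M$ with
$$\langle \mathcal A(s^*),y-s^*\rangle\ge0,\qquad\forall y\in\mathcal M. \tag{1.1}$$
It is the equilibrium problem of the bifunction $\langle\mathcal A(x),y-x\rangle$. Korpelevich's extragradient method [7] iterates the map $E$ given by
$$U(x)=P_{\mathcal M}(x-\delta\mathcal A(x)),\qquad E(x)=P_{\mathcal M}\bigl(x-\delta\mathcal A(U(x))\bigr),\qquad 0<\delta L<1 .$$

To obtain strong convergence to a solution that is also a fixed point of a demicontractive mapping $\mathcal T$, Panyanak, Khunpanuk, Pholasa and Pakkaranang [10] pass the extragradient output $v_k$ through the Mann-type step
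$$s_{k+1}=(1-\wp_k-\beta_k)v_k+\wp_k\mathcal T(v_k). \tag{1.2}$$
We call $\beta_k$, which they denote by $\Im_k$, the *damping*. Their theorem assumes that $\beta_k\to0$ and that $\wp_k$ stays away from zero. The parameters listed for both of their experiments do the opposite: $\wp_k\to0$ and $\beta_k$ is constant. Intended or not, this choice leads to the iteration of
$$F=(1-\beta)E,\qquad 0<\beta<1,$$
which is the extragradient method with a form of decoupled weight decay [9]. This suggests a question.

*For which constant dampings does the extragradient method converge, and what can it do otherwise?*

One would expect convergence for every $\beta$. The undamped method converges weakly, and damping turns a nonexpansive map into a contraction. However, Gorbunov, Loizou and Gidel [5] showed that $E$ can increase the distance between two points. This is the closest earlier result we know, and it concerns only one step. With $\alpha=\delta L$, we prove the following.

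1. For $\alpha\le1/2$ and $\beta>\beta_*(\alpha)$, the iteration converges linearly on every solvable problem (Theorem 3.2).
2. For $\alpha<1$ and $\beta<\beta_*(\alpha)$, it reproduces exactly any finite-dimensional dynamics on a compact convex set that is sufficiently Lipschitz-close to the identity (Theorem 3.6). Its iterates can approximately simulate any continuous self-map of a cube (Corollary 4.2).
3. Approximate simulation is possible with one affine problem on a polyhedron, simultaneously for all small dampings that are constant or slowly varying (Theorem 4.3).

Chaos is known for other learning dynamics. It arises from large effective steps [2], from time-dependent data [6], and for methods that fail to converge in zero-sum games [4]. Andrade, Frongillo and Piliouras [1] proved approximate universality for replicator dynamics in general matrix games. In our examples the problem is fixed and can be strongly monotone, the step can be arbitrarily small, and the undamped method converges. The damping itself causes the instability.

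Several tools are borrowed. Using the projection inequality at consecutive iterates is the idea behind Zames–Falb multipliers [8, 14]. Describing operators by complex numbers and projections by a disc is in the spirit of [12]. Prescribing a projection by taking a convex hull is an interpolation principle from [13]. The clock in Lemma 2.5 is a discrete version of Branicky's [3].

Section 2 collects preliminary facts. Section 3 proves both sides of the transition, and Section 4 applies them. Section 5 gives examples that mark the limits of the results.

## 2 Preliminaries

A point $u\in\mathcal M$ equals $P_{\mathcal M}(x)$ if and only if
$$\langle x-u,y-u\rangle\le0,\qquad\forall y\in\mathcal M. \tag{2.1}$$
When $\mathcal M$ is a convex hull, it suffices to test (2.1) on the generating set. It follows from (2.1) that
$$\|P_{\mathcal M}x-P_{\mathcal M}x'\|^2\le\langle P_{\mathcal M}x-P_{\mathcal M}x',x-x'\rangle. \tag{2.2}$$

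Throughout, we write
$$\alpha=\delta L\in(0,1),\quad \sigma=\sqrt{1+\alpha^2},\quad \mu=\sigma+\alpha,\quad \Lambda=1+\frac{\alpha\mu}{2},\quad\gamma=1-\beta .$$
Thus $\beta_*=1-1/\Lambda$, and $\beta>\beta_*$ means $\gamma\Lambda<1$. Since $\mu^{-1}=\sigma-\alpha$,
$$1+\mu^{-2}=2\sigma/\mu,\qquad 1-2\alpha/\mu=\mu^{-2}. \tag{2.3}$$
By monotonicity, $I-\delta\mathcal A$ and $U$ are $\sigma$-Lipschitz. Hence $E$ is Lipschitz. We regard $\mathbb C^n$ as the real Hilbert space $\mathbb R^{2n}$, and $\operatorname{Lip}$ denotes the Lipschitz constant.

**Lemma 2.1** ([7]; see also [10, Lemma 3.3]) *If $s^*$ solves (1.1), then $\|E(x)-s^*\|\le\|x-s^*\|$ for all $x\in\mathcal Y$.*

**Lemma 2.2** ([11, Proposition 4.9]) *If nonempty closed convex sets $C_j\subset\mathbb R^n$ converge to a nonempty set $C$ in the Painlevé–Kuratowski sense, then $P_{C_j}\to P_C$ pointwise. Since projections are nonexpansive, the convergence is locally uniform.*

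**Definition 2.3** Let $\psi:[0,1]^m\to[0,1]^m$ be continuous. A continuous self-map $\Phi$ of a subset of a Euclidean space *$\varepsilon$-simulates* $\psi$ if there are a compact convex set $\mathcal B$ in its domain, an affine map $\pi$ of $\mathcal B$ onto $[0,1]^m$, and an integer $N\ge2$ such that
$$\Phi(\mathcal B)\cap\mathcal B=\emptyset,\qquad \Phi^N(\mathcal B)\subset\operatorname{int}\mathcal B,\qquad \|\pi\circ\Phi^N-\psi\circ\pi\|<\varepsilon\ \text{ on }\mathcal B. \tag{2.4}$$

No orbit starting in $\mathcal B$ converges, because it visits the disjoint compact sets $\mathcal B$ and $\Phi(\mathcal B)$ infinitely often. For maps of the whole space, (2.4) is an open condition with respect to locally uniform convergence.

Fix a continuous $\psi_0:[0,1]\to[0,1]$ with $\psi_0(0.1)=\psi_0(0.9)=0$ and $\psi_0(0.4)=\psi_0(0.6)=1$. Put $I_0=[0.1,0.4]$ and $I_1=[0.6,0.9]$. We call a map *chaotic* if it has positive topological entropy on a compact forward-invariant set. The next lemma is the usual horseshoe argument.

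**Lemma 2.4** *Let $\mathcal B$ be compact and convex, and let $\pi$ map it affinely onto $[0,1]$. Let $G_j:\mathcal B\to\mathcal B$ be continuous with $|\pi\circ G_j-\psi_0\circ\pi|<0.1$. For every binary sequence $(i_j)_{j\ge0}$ there is $x\in\mathcal B$ with $\pi(G_{j-1}\cdots G_0x)\in I_{i_j}$ for all $j$. In particular, a map that $0.1$-simulates $\psi_0$ is chaotic.*

*Proof* Call a path in $\mathcal B$ crossing if its $\pi$-image contains $[0.1,0.9]$. Such a path exists by convexity. For each $i$, a crossing path has a subpath whose $\pi$-image is $I_i$, and every $G_j$ maps that subpath to a crossing path. Induction gives nested compact parameter intervals, and a point of their intersection gives $x$.

Now take $G_j=\Phi^N$. The sets $\pi^{-1}(I_0)$ and $\pi^{-1}(I_1)$ are a positive distance apart, so $\Phi$ has entropy at least $(\log2)/N$ on $\bigcup_{j<N}\Phi^j(\mathcal B)$. □

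Maps close to the identity can already simulate every continuous map.

**Lemma 2.5** *Let $\psi:[0,1]^m\to[0,1]^m$ be continuous and let $\varepsilon,\eta>0$.*

(a) *There are a compact convex $D\subset\mathbb R^{2m+2}$ and a map $\varphi:D\to D$ with $\operatorname{Lip}(\varphi-I)\le\eta$ that $\varepsilon$-simulates $\psi$.*

(b) *Suppose also that $\Phi:\mathbb R^n\to\mathbb R^n$ is continuous and $\iota$ is an affine isometric embedding with $\Phi^2(\mathbb R^n)\subset\iota(D)$ and $\Phi\circ\iota=\iota\circ\varphi$ on $D$. Then $\Phi$ $\varepsilon$-simulates $\psi$.*

*Proof* (a) Choose a Lipschitz map $\tilde\psi$ with values in $(0,1)^m$ that is within $\varepsilon/2$ of $\psi$. For even $N\ge4$ put $\zeta=e^{2\pi i/N}$, $r=|\zeta-1|/2$ and
$$\chi(c)=\sum_{j=0}^{N-1}\bigl(1-|c-\zeta^j|/r\bigr)_+(c-\zeta^j),\qquad c\in\mathbb C .$$
The summands are 1-Lipschitz and vanish outside disjoint open discs, so $\chi$ is 1-Lipschitz. For $0<t\le1/2$, define a self-map of $D=\{|c|\le2\}\times[0,1]^m\times[0,1]^m$ by
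$$\varphi(c,x,y)=\Bigl(\zeta(c-t\chi(c)),\ x+t(-\operatorname{Im}c)_+(y-x),\ y+t(\operatorname{Im}c)_+(\tilde\psi(x)-y)\Bigr).$$
Then $\operatorname{Lip}(\varphi-I)\le|\zeta-1|+Ct$, with $C$ independent of $N$. Fix $t$ with $Ct\le\eta/2$, and take $N$ large.

Start from $c=1$. During the first $N/2$ steps, $x$ stays fixed and $y-\tilde\psi(x)$ is multiplied by
$$\kappa_N=\prod_{0<j<N/2}\bigl(1-t\operatorname{Im}\zeta^j\bigr),$$
which tends to $0$ as $N\to\infty$. During the remaining steps, $y$ stays fixed and $x-y$ is multiplied by $\kappa_N$. Hence
$$\varphi^N(1,x,y)=(1,\tilde\psi(x),\tilde\psi(x))+O(\kappa_N).$$
Moreover, if $0<|c-\zeta^j|<r$, the next value of $c$ is strictly closer to $\zeta^{j+1}$ than $c$ is to $\zeta^j$. So for large $N$ and then small $r'>0$, (2.4) holds with $\mathcal B=\{|c-1|\le r'\}\times[0,1]^{2m}$ and $\pi(c,x,y)=x$.

(b) Thicken $\iota(\mathcal B)$ by a small closed ball in the orthogonal directions, and extend $\pi$ to be constant in those directions. Since $\Phi^N$ takes values in $\iota(D)$, continuity gives (2.4). □

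## 3 Main results

We work under the following conditions.

($\mathcal A$1) The operator $\mathcal A$ is monotone and $L$-Lipschitz on $\mathcal Y$.

($\mathcal A$2) Problem (1.1) has a solution.

For such problems, Algorithms 3 and 4 of [10] have the following form. We omit the stopping test and allow arbitrary starting points, since later iterates are in general infeasible anyway.

**Algorithm A** (Damped inertial extragradient method)

*STEP 0:* Take $s_0,s_1\in\mathcal Y$.

*STEP 1:* Set $\varkappa_k=s_k+\ell_k(s_k-s_{k-1})$, where $\ell_k\ge0$ and $\ell_k\|s_k-s_{k-1}\|\le\varrho_k$.

*STEP 2:* Set $u_k=P_{\mathcal M}(\varkappa_k-\delta_k\mathcal A(\varkappa_k))$ and $v_k=P_{\mathcal M}(\varkappa_k-\delta_k\mathcal A(u_k))$.

*STEP 3:* Compute $s_{k+1}$ by (1.2), update the step size, and return to STEP 1.

Under both step-size rules of [10], $\delta_k$ has a positive limit. Under the monotone rule with parameter $\tau\in(0,1)$, it is constant whenever $\delta_1L\le\tau$ [10, Lemmas 3.1 and 3.2]. With a constant step, $\mathcal T=I$, $\ell_k=0$ and $\beta_k=\beta$, the algorithm is exactly $s_{k+1}=F(s_k)$.

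The first lemma measures how far $\mathcal A\circ U$ is from being monotone. We will also need its remainder terms.

**Lemma 3.1** *Assume ($\mathcal A$1). For $x,x'\in\mathcal Y$ put*
$$w=x-x',\quad z=U(x)-U(x'),\quad f=\delta(\mathcal Ax-\mathcal Ax'),\quad g=\delta(\mathcal AU(x)-\mathcal AU(x')),$$
$$p=g+\alpha\sigma w-\frac\alpha\mu z,\qquad q=f+\frac\alpha\mu(2z-w).$$
*Then*
$$-\langle g,w\rangle\le\frac{\alpha\mu}2\|w\|^2-\frac{\|p\|^2}{2\alpha\sigma}-\frac{\mu\|q\|^2}{4\sigma}. \tag{3.1}$$

*Proof* Expanding the squares and using (2.3) gives
$$\frac{\|p\|^2+\alpha^2\|z\|^2-\|g\|^2}{2\alpha\sigma}=\frac{\alpha\sigma}2\|w\|^2+\langle g,w\rangle-\frac{\langle g,z\rangle}{\sigma\mu}+\frac\alpha\mu\langle z-w,z\rangle,$$
$$\frac{\mu(\|q\|^2+\alpha^2\|w\|^2-\|f\|^2)}{4\sigma}=\frac{\alpha^2}2\|w\|^2+\frac\alpha\sigma\langle f,z\rangle-\frac{\alpha}{2\sigma}\langle f,w\rangle+\frac{\alpha^2}{\sigma\mu}\langle z-w,z\rangle .$$
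The right-hand sides add up to
$$\frac{\alpha\mu}2\|w\|^2+\langle g,w\rangle-\frac{\langle g,z\rangle}{\sigma\mu}-\frac{\alpha}{2\sigma}\langle f,w\rangle-\frac\alpha\sigma\langle w-f-z,z\rangle .$$
The last three inner products are nonnegative, by monotonicity and (2.2). On the left, $\|g\|\le\alpha\|z\|$ and $\|f\|\le\alpha\|w\|$. This proves (3.1). □

We now prove convergence above the threshold. The contraction principle cannot reach $\beta_*$ (Example 5.1), so the proof compares consecutive iterates.

**Theorem 3.2** *Assume ($\mathcal A$1), ($\mathcal A$2) and $\beta_*(\alpha)<\beta<1$. Then $F$ has exactly one fixed point $\bar x$. If moreover $\alpha\le1/2$, there are $C>0$ and $\theta\in(0,1)$, depending only on $\alpha$ and $\beta$, such that*
$$\|F^k(x)-\bar x\|\le C\theta^k\|x-\bar x\|,\qquad\forall x\in\mathcal Y,\ k\ge0 .$$

*Proof* **Claim 1:** *$F$ has exactly one fixed point.*

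By (2.1), $\gamma v$ is a fixed point if and only if $v$ solves the variational inequality on $\mathcal M$ for the operator $v\mapsto\beta v+\delta\mathcal AU(\gamma v)$. This operator is Lipschitz. By (3.1), it is strongly monotone with modulus $\beta-\gamma\alpha\mu/2=1-\gamma\Lambda>0$. Its variational inequality therefore has a unique solution.

Now let $\alpha\le1/2$ and $x_k=F^k(x)$. Let $w_k,z_k,f_k,g_k,p_k,q_k$ be the vectors of Lemma 3.1 for the pair $(x_k,\bar x)$, and put $\Delta w=w_{k+1}-w_k$, $\Delta z=z_{k+1}-z_k$.

Write $X_k\preceq Y_k$ if $X_k\le Y_k+V_k-V_{k+1}$ for some sequence with $|V_k|\le C'\|w_k\|^2$, where $C'$ depends only on $\alpha,\beta$. Write $\simeq$ when this holds with equality. Since $\|z_k\|\le\sigma\|w_k\|$, we have $\|w_{k+1}\|^2\simeq\|w_k\|^2$ and
$$\begin{gathered}\langle w_{k+1},\Delta w\rangle\simeq\tfrac12\|\Delta w\|^2\simeq-\langle w_k,\Delta w\rangle,\qquad \langle z_k,\Delta z\rangle\simeq-\tfrac12\|\Delta z\|^2,\\ -\langle z_k,\Delta w\rangle\simeq\langle w_k,\Delta z\rangle+\langle\Delta z,\Delta w\rangle .\end{gathered} \tag{3.2}$$

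**Claim 2:**
$$\frac\alpha\mu\langle w_k,\Delta z\rangle\preceq\frac\alpha\sigma\langle q_k,\Delta z\rangle-\frac{\alpha}{2\sigma\mu^2}\|\Delta z\|^2. \tag{3.3}$$

Put $\nu_k=x_k-\delta\mathcal Ax_k-U(x_k)$ and $\bar\nu=\bar x-\delta\mathcal A\bar x-U(\bar x)$, so that $\nu_k-\bar\nu=w_k-f_k-z_k$. By (2.1),
$$\langle\nu_k,\Delta z\rangle\le0,\qquad 0\le-\langle\bar\nu,z_k\rangle\le\langle\nu_k-\bar\nu,z_k\rangle\le\sigma^2\|w_k\|^2 .$$
Taking $V_k=\langle\bar\nu,z_k\rangle$ gives $\langle w_k-f_k-z_k,\Delta z\rangle\preceq0$. By (2.3),
$$w_k-f_k-z_k=\frac\sigma\mu w_k-\frac1{\mu^2}z_k-q_k .$$
Substitute this, multiply by $\alpha/\sigma$, and use (3.2) to obtain (3.3).

**Claim 3:** $(\gamma^{-1}-\Lambda)\|w_k\|^2\preceq0$.

Since $E(x_k)-E(\bar x)=\gamma^{-1}w_{k+1}$, inequality (2.2) gives $\gamma^{-1}\|w_{k+1}\|^2\le\langle w_k-g_k,w_{k+1}\rangle$. Hence
$$(\gamma^{-1}-1)\|w_k\|^2+\tfrac12\|\Delta w\|^2\preceq-\langle g_k,w_k\rangle-\langle g_k,\Delta w\rangle. \tag{3.4}$$
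The definition of $p_k$ and (3.2) give
$$-\langle g_k,\Delta w\rangle\simeq-\langle p_k,\Delta w\rangle-\frac{\alpha\sigma}2\|\Delta w\|^2+\frac\alpha\mu\langle\Delta z,\Delta w\rangle+\frac\alpha\mu\langle w_k,\Delta z\rangle. \tag{3.5}$$
Insert (3.1), (3.5) and (3.3) into (3.4), and complete the squares:
$$\begin{aligned}(\gamma^{-1}-\Lambda)\|w_k\|^2\preceq{}&-\frac{\|p_k+\alpha\sigma\Delta w\|^2}{2\alpha\sigma}-\frac{\mu}{4\sigma}\Bigl\|q_k-\frac{2\alpha}\mu\Delta z\Bigr\|^2-\frac12\|\Delta w\|^2\\&+\frac\alpha\mu\langle\Delta z,\Delta w\rangle+\frac{\alpha}{\sigma\mu}\Bigl(\alpha-\frac1{2\mu}\Bigr)\|\Delta z\|^2 .\end{aligned}$$
For $\alpha\le1/2$ we have $\sigma\le\mu\le2$. Thus $\alpha-1/(2\mu)\le1/4$ and $\alpha\sigma/\mu=(\alpha^{-1}+\sigma^{-1})^{-1}\le2/5$. Since $\|\Delta z\|\le\sigma\|\Delta w\|$, the second line is at most
$$\frac54\cdot\frac{\alpha\sigma}\mu\|\Delta w\|^2\le\frac12\|\Delta w\|^2 .$$
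This proves the claim.

**Claim 4:** *The convergence is linear.*

Summing Claim 3 gives $\sum_{k<n}\|w_k\|^2\le C_1(\|w_0\|^2+\|w_n\|^2)$ for some $C_1=C_1(\alpha,\beta)>1$. By Lemma 2.1,
$$\|x_{k+1}-s^*\|\le\gamma\|x_k-s^*\|+\beta\|s^*\|,$$
so the orbit is bounded. Therefore the series converges and $w_n\to0$.

Put $S_k=\sum_{j\ge k}\|w_j\|^2$. Starting the estimate at $x_k$ and letting $n\to\infty$ gives $S_k\le C_1\|w_k\|^2=C_1(S_k-S_{k+1})$. Hence
$$\|w_k\|^2\le S_k\le C_1(1-1/C_1)^k\|w_0\|^2 .\qquad\square$$

We turn to dampings below the threshold. Damping can hold the iterate far from $\mathcal M$. The next lemma shows that, from such a point, the two projections in $E$ can act like projections onto two unrelated sets.

**Lemma 3.3** *Let $K,C\subset\mathbb C^n$ be nonempty compact convex sets, let $R>0$, and let $a_1,a_2\in\mathbb C$ with $\operatorname{Im}a_2>0$. For $T>0$ define subsets of $\mathbb C^n\times\mathbb C$ by*
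$$\mathcal M_T=\operatorname{conv}\bigl((K\times\{1-iT\})\cup(C\times\{-iT\})\bigr),\qquad W_T=\{(\xi,\omega):\|\xi\|\le R,\ |\omega-iT|\le1\}.$$

(a) *Let $T$ be large, let $\mathcal M=\mathcal M_T$, and suppose that*
$$\delta\mathcal A(\xi,\omega)=(a_1\xi,a_2\omega)\ \text{ on }W_T,\qquad \delta\mathcal A(x)=a_2x\ \text{ on }\mathcal M_T. \tag{3.6}$$
*Then, on $W_T$,*
$$E(\xi,\omega)=\Bigl(P_C\bigl(\xi-a_2P_K((1-a_1)\xi)\bigr),\,-iT\Bigr). \tag{3.7}$$

(b) *Let $0<\epsilon<\alpha/3$, $a_2=2\epsilon+i(\alpha-3\epsilon)$ and $a_1=\bar a_2$. For large $T$, some $C^\infty$, strongly monotone, $L$-Lipschitz operator on $\mathbb C^{n+1}$ satisfies (3.6).*

*Proof* (a) The coordinate $\operatorname{Im}\omega$ is constant on $\mathcal M_T$, so it does not affect the projection. Let $\xi'$ range over a bounded set. We claim that
$$P_{\mathcal M_T}(\xi',\omega')=(P_K\xi',1-iT)$$
when $\operatorname{Re}\omega'$ is large. Indeed, (2.1) holds for the generators from $K$. For a generator $(y,-iT)$ with $y\in C$, it reads
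$$\langle\xi'-P_K\xi',y-P_K\xi'\rangle\le\operatorname{Re}\omega'-1,$$
and the left side is bounded. In the same way, the projection is $(P_C\xi',-iT)$ when $-\operatorname{Re}\omega'$ is large.

For $x=(\xi,\omega)\in W_T$, the last coordinate of $x-\delta\mathcal Ax$ has real part $T\operatorname{Im}a_2+O(1)$. Thus $U(x)=(P_K((1-a_1)\xi),1-iT)$. The last coordinate of $x-\delta\mathcal AU(x)$ is then $\omega-a_2(1-iT)$, with real part $-T\operatorname{Im}a_2+O(1)$. This gives (3.7).

(b) Choose a smooth compactly supported $\chi:\mathbb C^{n+1}\to[0,1]$ that equals $1$ on $\{\|\xi\|\le R,\ |\omega|\le1\}$ and satisfies $\|x\|\,\|\nabla\chi(x)\|\le\epsilon/2$. A slowly varying function of $\log\|x\|$ will do. For $x=(\xi,\omega)$ set
$$\delta\mathcal A(x)=a_2x-(a_2-a_1)\,\chi\bigl(x-(0,iT)\bigr)\,(\xi,0).$$
For large $T$ the cutoff vanishes on $\mathcal M_T$, so (3.6) holds.

The derivative of $\delta\mathcal A$ is the sum of three maps: $2\epsilon I$, the skew map
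$$(\xi',\omega')\mapsto i(\alpha-3\epsilon)\bigl((1-2\chi)\xi',\omega'\bigr),$$
and a term containing $\nabla\chi$. The last has norm at most $\epsilon$, because $|a_2-a_1|\le2$ and $\|\xi\|\le\|x-(0,iT)\|$. So $\delta\mathcal A$ is $\alpha$-Lipschitz and $\epsilon$-strongly monotone. □

The next lemma encodes an arbitrary map with small Lipschitz constant in a metric projection.

**Lemma 3.4** *Let $D\subset\mathbb R^d$ be nonempty and compact, let $0<\theta<1$, and let $G:D\to\mathbb R^d$ satisfy $\operatorname{Lip}G<\sqrt{\theta(1-\theta)}$. There are a compact convex $K_0\subset\mathbb C^{d+1}$ and a function $h:D\to\mathbb R$ such that*
$$P_{K_0}(y,0)=\bigl(\theta y+iG(y),\,h(y)\bigr),\qquad\forall y\in D .$$

*Proof* Put
$$h(y)=\bigl(R_0^2+\theta(1-\theta)\|y\|^2-\|G(y)\|^2\bigr)^{1/2},\qquad H=(G,h).$$
Since $\operatorname{Lip}h=O(1/R_0)$, we have $\operatorname{Lip}H\le\sqrt{\theta(1-\theta)}$ for large $R_0$. Let $k(y)=(\theta y+iG(y),h(y))$ and $K_0=\operatorname{conv}k(D)$. The function $\|H(y)\|^2-\theta(1-\theta)\|y\|^2$ is constant, so for $y,y'\in D$,
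$$\begin{aligned}\langle(y,0)-k(y),k(y')-k(y)\rangle&=\theta(1-\theta)\langle y,y'-y\rangle-\langle H(y),H(y')-H(y)\rangle\\&=\tfrac12\|H(y')-H(y)\|^2-\tfrac12\theta(1-\theta)\|y'-y\|^2\le0 .\end{aligned}$$
Now apply (2.1). □

We combine the two constructions. The value $\gamma=1$ is allowed for use in Section 4.

**Lemma 3.5** *Suppose that $\operatorname{Im}a_2>0$, that $c=a_2(1-a_1)$ is not real, and that*
$$1\le\gamma^{-1}<1+\tfrac12(|c|-\operatorname{Re}c). \tag{3.8}$$
*There is $\eta=\eta(c,\gamma)>0$ with the following property. Let $D\subset\mathbb R^d$ be nonempty, compact and convex, and let $\varphi:D\to D$ satisfy $\operatorname{Lip}(\varphi-I)\le\eta$. Then $K,C\subset\mathbb C^{d+1}$ and $R$ can be chosen so that, in the setting of Lemma 3.3(a), the maps*
$$\Phi=\gamma E+b,\quad\text{where } b=(0,0,i(1+\gamma)T),\qquad\text{and}\qquad\iota(y)=(y,0,iT)$$
*satisfy $\Phi^2(\mathbb C^{d+2})\subset\iota(D)$ and $\Phi\circ\iota=\iota\circ\varphi$ on $D$.*

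*Proof* The function $\zeta\mapsto1-\operatorname{Re}(c\zeta)$ maps the disc $|\zeta-\frac12|<\frac12$ onto the open interval with endpoints $1-\frac12(\operatorname{Re}c\pm|c|)$. By (3.8), this interval contains $\gamma^{-1}$. So there is $\zeta=\theta+i\vartheta$ with
$$\vartheta^2<\theta(1-\theta),\qquad 1-\theta\operatorname{Re}c+\vartheta\operatorname{Im}c=\gamma^{-1}.$$
Put $\eta=\frac12\gamma|\operatorname{Im}c|\bigl(\sqrt{\theta(1-\theta)}-|\vartheta|\bigr)$. Then Lemma 3.4 applies to
$$G(y)=\vartheta y+\frac{\varphi(y)-y}{\gamma\operatorname{Im}c}.$$
Take $K=(1-a_1)K_0$, $C=\gamma^{-1}D\times\{0\}$ and $R>\max_{\xi\in K\cup C}\|\xi\|$.

Since $E$ takes values in $\mathcal M_T$, the map $\Phi$ takes values in $\gamma\mathcal M_T+b\subset W_T$. By (3.7), $\Phi(W_T)\subset\iota(D)$. This proves the first assertion.

Multiplication by $1-a_1$ is a similarity, so $a_2P_K((1-a_1)\xi)=cP_{K_0}\xi$. For $\xi=(y,0)$ with $y\in D$, the orthogonal projection of $\xi-cP_{K_0}\xi$ onto $\mathbb R^d\times\{0\}$ has first component
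$$(1-\theta\operatorname{Re}c)y+(\operatorname{Im}c)G(y)=\gamma^{-1}\varphi(y).$$
This projection lies in $C$, so it is also the projection onto $C$. Now (3.7) gives $\Phi(\iota y)=\iota(\varphi y)$. □

We can now prove the other side of the transition.

**Theorem 3.6** *Fix $\delta,L>0$ with $\alpha=\delta L<1$, and let $0<\beta<\beta_*(\alpha)$. There is $\eta=\eta(\alpha,\beta)>0$ with the following property. For every $d$, every nonempty compact convex $D\subset\mathbb R^d$, and every $\varphi:D\to D$ with $\operatorname{Lip}(\varphi-I)\le\eta$, there exist*

- *a compact convex set $\mathcal M\subset\mathcal Y=\mathbb R^{2d+4}$,*
- *a $C^\infty$, strongly monotone, $L$-Lipschitz operator $\mathcal A$ on $\mathcal Y$,*
- *an affine isometric embedding $\iota:\mathbb R^d\to\mathcal Y$,*

*such that*
$$F^2(\mathcal Y)\subset\iota(D),\qquad F\circ\iota=\iota\circ\varphi\ \text{ on }D .$$
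*If $\beta<\alpha/(\alpha+2\mu)$, the operator can instead be taken to be $\mathcal A(x)=iL(x-s)$ on $\mathbb C^{d+2}$, for some vector $s$.*

*Proof* Take $a_1,a_2$ from Lemma 3.3(b). As $\epsilon\to0$, we have $c\to-\alpha^2+i\alpha$, so the right side of (3.8) tends to $1+\frac12(\alpha\sigma+\alpha^2)=\Lambda$. Since $\gamma^{-1}<\Lambda$, we can fix $\epsilon$ so that Lemma 3.5 applies. Together with Lemma 3.3(b), it gives a problem for which $\Phi=\gamma E+b$ has the required dynamics.

Translate this problem by $s=-b/\beta$, replacing $\mathcal M_T$ by $\mathcal M_T+s$ and $\mathcal A$ by $\mathcal A(\cdot-s)$. The damped map of the translated problem satisfies
$$F(s+x)=\gamma(s+E(x))=s+\Phi(x).$$
So the embedding $s+\iota$ works.

For the last assertion, take $a_1=a_2=i\alpha$ and $\delta\mathcal A=i\alpha I$ before translating. Then $c=\alpha^2+i\alpha$, and (3.8) becomes $\gamma^{-1}<1+\alpha/(2\mu)$. This is the stated bound on $\beta$. □

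Thus every orbit reaches $\iota(D)$ in two steps and follows $\varphi$ from then on. A small rotation of a disc gives nonconvergent orbits. The choice $\varphi=I$ gives a continuum of fixed points, so $\beta_*$ is the exact threshold for uniqueness for every $\alpha<1$. Both bounds on $\beta$ in the theorem equal $\alpha/2+O(\alpha^2)$.

## 4 Applications

We first return to Algorithm A with constant damping and vanishing Mann weights. Recall that $\mathcal T$ is $\rho$-demicontractive, with $0\le\rho<1$, if it has a fixed point and
$$\frac{1-\rho}2\|v-\mathcal Tv\|^2\le\langle v-\mathcal Tv,v-t\rangle,\qquad\forall v\in\mathcal Y,\ t\in\operatorname{Fix}(\mathcal T).$$

**Corollary 4.1** *Assume ($\mathcal A$1) and ($\mathcal A$2), and let $\mathcal T$ be demicontractive. In Algorithm A, suppose that $\wp_k\to0$, $\varrho_k\to0$, $\delta_k\to\delta\in(0,1/(2L)]$ and $\beta_k=\beta\in(\beta_*(\delta L),1)$. Then $s_k$ converges strongly to the fixed point $\bar x$ of $F$. This limit does not depend on $\mathcal T$, and it solves (1.1) only if $\bar x=0$.*

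*Proof* Put $r_k=\|s_k-\bar x\|$. Both $\mathcal A$ and $\mathcal T$ grow at most linearly, so the assumptions give $\|s_{k+1}-F(s_k)\|=o(1)(1+r_k)$. Choose $N$ with $C\theta^N\le1/4$ in Theorem 3.2. Since $F$ is Lipschitz,
$$\|s_{k+N}-F^N(s_k)\|=o(1)(1+r_k).$$
Hence $r_{k+N}\le r_k/2+o(1)$, and $r_k\to0$. If $\bar x$ solves (1.1), then $E(\bar x)=\bar x$, so $\bar x=\gamma\bar x$ and $\bar x=0$. □

Below the threshold, Theorem 3.6 and Lemmas 2.4 and 2.5 give the following.

**Corollary 4.2** *Let $\alpha<1$ and $0<\beta<\beta_*(\alpha)$. For every continuous $\psi:[0,1]^m\to[0,1]^m$ and every $\varepsilon>0$, there is a problem in $\mathbb R^{4m+8}$, with a smooth, strongly monotone, $L$-Lipschitz operator, whose map $F$ $\varepsilon$-simulates $\psi$. In particular, $F$ can be chaotic and fail to converge from a nonempty open set of starting points.*

So far the problem has depended on $\beta$. One might hope that any given problem becomes safe once the damping is small enough. This fails even for affine operators on polyhedra.

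**Theorem 4.3** *Let $\delta>0$, and let $a\in\mathbb C$ satisfy*
$$|a|<1,\qquad\operatorname{Im}a>0,\qquad\operatorname{Re}a\ge0,\qquad2\operatorname{Re}a\notin\{1,|a|^2\}.$$
*For every continuous $\psi:[0,1]^m\to[0,1]^m$ and $\varepsilon>0$, there are a point $s^*\in\mathbb C^{2m+5}$, a polyhedral cone $\mathcal K$, data $\mathcal B,\pi,N$ as in Definition 2.3, and $\varepsilon_0>0$ with the following property.*

*Apply Algorithm A to $\mathcal M=s^*+\mathcal K$, $\mathcal A(x)=\delta^{-1}a(x-s^*)$ and $\mathcal T=I$, with $\delta_k=\delta$ and*
$$0<\beta_k\le\varepsilon_0,\qquad|\beta_k/\beta_{k+1}-1|\le\varepsilon_0,\qquad\|\varkappa_k-s_k\|\le\varepsilon_0\beta_k. \tag{4.1}$$
*Put $e_k=(s_k-s^*)/\beta_k$ and suppose that $e_1\in\mathcal B$. Then $(e_k)$ is bounded and does not converge. For all $k\equiv1\pmod N$,*
$$e_k\in\mathcal B,\qquad\|\pi(e_{k+N})-\psi(\pi(e_k))\|<\varepsilon. \tag{4.2}$$

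*Proof* For a closed convex set $Q$, write $E_Q(x)=P_Q(x-aP_Q((1-a)x))$. Put $c=a(1-a)$.

**Claim 1:** *For some polytope $\mathcal P\subset\mathbb C^{2m+4}$ and vector $b$, the map $E_{\mathcal P}+b$ $\varepsilon$-simulates $\psi$.*

We have $\operatorname{Im}c=(1-2\operatorname{Re}a)\operatorname{Im}a\ne0$, so Lemma 3.5 applies with $a_1=a_2=a$ and $\gamma=1$. With Lemma 2.5, it gives a map $E_{\mathcal M_T}+b$ that $\varepsilon$-simulates $\psi$. By Lemma 2.2, this remains true when $\mathcal M_T$ is replaced by a sufficiently close polytope.

**Claim 2:** *For some polyhedral cone $\mathcal K$ and vector $s^*$, the map $\Psi=E_{\mathcal K}-s^*$ $\varepsilon$-simulates $\psi$.*

The numbers $1-a$ and $a^2$ are linearly independent over $\mathbb R$, because
$$\operatorname{Im}\bigl(a^2(1-\bar a)\bigr)=(2\operatorname{Re}a-|a|^2)\operatorname{Im}a\ne0 .$$
Let $\lambda:\mathbb C\to\mathbb R$ be the real-linear functional with $\lambda(1-a)=1$ and $\lambda(a^2)=0$. Then $\lambda(1-c)=1$ too. For $S>0$ define the polyhedral cone
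$$\mathcal K=\{(x,\zeta):\lambda(\zeta)\ge0,\ x\in S^{-1}\lambda(\zeta)\mathcal P\}.$$
The translates $\mathcal K-(0,S(1-a))$ and $\mathcal K-(0,S(1-c))$ are the same set,
$$Q_S=\{(x,\zeta):\lambda(\zeta)\ge-S,\ x\in(1+\lambda(\zeta)/S)\mathcal P\}.$$
Put $o=(0,S)$ and $s^*=-(b,Sc)$. Carrying out the two projections gives $E_{\mathcal K}(o+y)=(0,S(1-c))+E_{Q_S}(y)$, and hence
$$\Psi(o+y)-o=E_{Q_S}(y)+(b,0).$$

As $S\to\infty$, the sets $Q_S$ converge to $\mathcal P\times\mathbb C$. By Lemma 2.2, the right side converges locally uniformly to the map
$$(x,\zeta)\mapsto\bigl(E_{\mathcal P}(x)+b,\ (1-c)\zeta\bigr).$$
Its last component is a contraction, since
$$|1-c|^2=1-|a|^2+|a|^4-2|1-a|^2\operatorname{Re}a<1 .$$
Thus the limit map $\varepsilon$-simulates $\psi$, on the product of the set from Claim 1 with the closed unit disc. The claim follows for large $S$.

**Claim 3:** *The normalized errors follow $\Psi$.*

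Since $\mathcal K$ is a cone, $E(s^*+ty)=s^*+tE_{\mathcal K}(y)$ for $t>0$. Therefore
$$e_{k+1}=\frac{\beta_k}{\beta_{k+1}}\Bigl[(1-\beta_k)E_{\mathcal K}\Bigl(e_k+\frac{\varkappa_k-s_k}{\beta_k}\Bigr)-s^*\Bigr].$$
For $\varepsilon_0\le1$, (4.1) gives $\|e_{k+1}-\Psi(e_k)\|\le C\varepsilon_0(1+\|e_k\|)$, where $C$ depends only on the problem. If $e_k\in\mathcal B$, it follows that
$$\|e_{k+j}-\Psi^j(e_k)\|\le C'\varepsilon_0,\qquad1\le j\le N .$$
For small $\varepsilon_0$, (2.4) and induction give (4.2) and boundedness. They also keep $e_{k+1}$ a fixed positive distance from $\mathcal B$ whenever $e_k\in\mathcal B$. So $(e_k)$ does not converge. □

Take $\psi=\psi_0$, $\varepsilon=0.1$ and $\ell_k=0$. By Lemma 2.4, one affine problem on a polyhedron in $\mathbb R^{14}$ is chaotic for every constant $\beta\in(0,\varepsilon_0]$. It is strongly monotone if $\operatorname{Re}a>0$, and its linear part is skew if $\operatorname{Re}a=0$.

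The choice $\beta_k=1/(k+k_0)$, with $k_0$ large, satisfies both (4.1) and the damping conditions of [10, Theorem 3.4]. The orbits above then converge to the solution $s^*$. Yet their normalized errors realize every binary itinerary as $e_1$ ranges over $\mathcal B$.

## 5 Illustrations

The first example shows that Theorem 3.2 goes beyond the contraction principle.

**Example 5.1** The supremum of $\operatorname{Lip}E$ over all problems satisfying ($\mathcal A$1) and ($\mathcal A$2) is
$$\Lambda'=\Bigl|1+\frac{\alpha^2}2+\frac{i\alpha}2\Bigr|+\frac{\alpha\sigma}2=\frac\sigma2\Bigl(\alpha+\sqrt{4+\alpha^2}\Bigr)>\Lambda .$$

For the upper bound, use the notation of Lemma 3.1, scaled so that $\|w\|=1$. It suffices to bound $\|w-g\|$. Put $t=\langle z,w\rangle$ and $r=\|z-tw\|$.

If $t<0$, then (2.2) gives $\|z\|\le\alpha$, so $\|w-g\|\le1+\alpha^2\le\Lambda'$.

If $t\ge0$, then (2.2) and $\langle f,w\rangle\ge0$ give $t^2+r^2\le t+\alpha r$. Thus $(t,r)$ lies in the disc with centre $(1/2,\alpha/2)$ and radius $\sigma/2$. Splitting $w$ along $z$ and $z^\perp$ gives $-\langle g,w\rangle\le\alpha r$. Hence
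$$\|w-g\|\le\|(\alpha t,1+\alpha r)\|\le\Lambda' .$$

For the lower bound, use both parts of Lemma 3.3 with $n=R=1$. Let $C$ be a large disc centred at $0$, and let $K=(1-a_1)[0,\zeta]$ with $|\zeta-\frac12|=\frac12$. Comparing $\xi=0$ and $\xi=1$ in (3.7) gives $\operatorname{Lip}E\ge|1-c\zeta|$, where $c=a_2(1-a_1)$. The maximum over $\zeta$ is $|1-c/2|+|c|/2$, which tends to $\Lambda'$ as $\epsilon\to0$.

At $\alpha=1/2$, contraction is guaranteed only for $\beta>1-1/\Lambda'\approx0.302$, whereas $\beta_*\approx0.288$.

The second example shows that some restriction on $\alpha$ is needed in the convergence statement.

**Example 5.2** In Lemma 3.3(b), take $n=R=1$ and let $K=C$ be a large disc centred at $0$. Then $E(\xi,iT)=((1-c)\xi,-iT)$ for $|\xi|\le1$. As $\alpha\to1$ and $\epsilon\to0$,
$$|1-c|\to\sqrt5,\qquad\Lambda\to\frac{3+\sqrt2}2<\sqrt5 .$$
So for $\alpha$ near $1$ and small $\epsilon$, the choice $\gamma=1/|1-c|$ gives $\beta>\beta_*$. After the translation used in Theorem 3.6, $F$ acts on a disc as a nontrivial rotation.

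The last example concerns Algorithm 1 of [10], one of the two tested there. It replaces the second projection onto $\mathcal M$ by the projection onto
$$\mathcal Y_k=\{y:\langle\varkappa_k-\delta_k\mathcal A(\varkappa_k)-u_k,y-u_k\rangle\le0\}.$$
For this variant, no constant damping guarantees convergence.

**Example 5.3** Let $\alpha,\beta\in(0,1)$, $\delta_k=\delta$ and $\mathcal T=I$. Choose $x_0<\gamma$ so close to $\gamma$ that $\gamma(1-\alpha(1-x_0))<x_0$. On the real line take
$$\mathcal M=[1,\infty),\qquad\delta\mathcal A(x)=\alpha(x-x_0)+x_0-1 .$$
If $\varkappa_k<x_0$, then $u_k=1$, $\mathcal Y_k=\mathcal M$ and $v_k=1$. Hence $s_{k+1}-\varkappa_k>\gamma-x_0>0$.

If $\varkappa_k\ge x_0$, then $\mathcal Y_k=\mathbb R$ and
$$v_k=1-\alpha(1-x_0)+(1-\alpha+\alpha^2)(\varkappa_k-x_0).$$
Hence $s_{k+1}-\varkappa_k\le\gamma(1-\alpha(1-x_0))-x_0<0$.

Thus $|s_{k+1}-\varkappa_k|$ is bounded away from zero. For any starting points and any bounded inertial parameters, $(s_k)$ fails to converge.

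## 6 Conclusion

For solvable monotone $L$-Lipschitz problems and steps $\delta\le1/(2L)$, the damped extragradient method with two full projections has the exact threshold $\beta_*(\delta L)$. Above it, every orbit converges linearly. Below it, suitable strongly monotone problems reproduce any dynamics on a finite-dimensional compact convex set that is sufficiently Lipschitz-close to the identity. Small damping can cause chaos even for a fixed affine problem on a polyhedron.

We have not decided the critical case $\beta=\beta_*$. For $1/2<\delta L<1$, our results place the convergence threshold between $\beta_*$ and $1-1/\Lambda'$, and strictly above $\beta_*$ when $\delta L$ is close to $1$.

## References

1. Andrade, G.P., Frongillo, R., Piliouras, G.: Learning in matrix games can be arbitrarily complex. In: Conference on Learning Theory (2021)
2. Bielawski, J., Chotibut, T., Falniowski, F., Kosiorowski, G., Misiurewicz, M., Piliouras, G.: Follow-the-regularized-leader routes to chaos in routing games. arXiv:2102.07974 (2021)
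3. Branicky, M.S.: Universal computation and other capabilities of hybrid and continuous dynamical systems. Theor. Comput. Sci. **138**, 67–100 (1995)
4. Cheung, Y.K., Piliouras, G.: Vortices instead of equilibria in minmax optimization: chaos and butterfly effects of online learning in zero-sum games. In: Conference on Learning Theory (2019)
5. Gorbunov, E., Loizou, N., Gidel, G.: Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In: AISTATS (2022)
6. Hadiji, H., Sachs, S., Guzmán, C.: Tracking solutions of time-varying variational inequalities. arXiv:2406.14059 (2024)
7. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Matecon **12**, 747–756 (1976)
8. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
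9. Loshchilov, I., Hutter, F.: Decoupled weight decay regularization. In: ICLR (2019)
10. Panyanak, B., Khunpanuk, C., Pholasa, N., Pakkaranang, N.: Dynamical inertial extragradient techniques for solving equilibrium and fixed-point problems in real Hilbert spaces. J. Inequal. Appl. (2023)
11. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
12. Ryu, E.K., Hannah, R., Yin, W.: Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. Math. Program. **194**, 569–619 (2022)
13. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Exact worst-case performance of first-order methods for composite convex optimization. SIAM J. Optim. **27**, 1283–1313 (2017)
14. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)
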